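\documentclass{ifacconf}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{Gaussian Smoothing of Quantized Networks:
The Local Error Bound by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salishev, Makarov, and Granichin bounded the distance between a function of
bounded local oscillation and its Gaussian average. We show that their
dimension-dependent term expresses a single fact: the chi-square tail divided
by its density is nonincreasing. A shift of the integration variable makes
this fact evident. The resulting proof uses no integration by parts,
convexity, or majorizing integrand. It gives the same constant under slightly
weaker hypotheses.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A quantized network computes a discontinuous function \(f\), whereas
sensitivity and Lyapunov arguments need derivatives. The Gaussian average
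\(g\) of \(f\) has these derivatives, and it can stand in for \(f\) wherever
the two are close. The main theorem of \citet[Section~3]{SMG} bounds
\(|f-g|\) by the local oscillation of \(f\) plus an explicit term for the
probability that the noise leaves a ball. Nearly all of its proof is spent on
that probability.

The required tail inequality is known as a bound on the incomplete gamma
function. It is Proposition~2.7 of \citet{Pinelis}, and \citet{NP} and
\citet{BC} give closely related earlier bounds. Three existing arguments yield
it.

\citet{SMG} integrate by parts, compare the new integral with the old one, and
solve the resulting inequality. \citet{Pinelis} uses concavity of the
log-density to bound it by a tangent line, and integrates the exponential of
that line. Finally, one can multiply the density by a normalized logarithmic
derivative, check that this weight is at least one on the tail, and integrate
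the product exactly. This device is standard; see, for example,
\citet[Proposition~6.2]{Eich}, where it is applied to symmetric densities. Each
argument chooses a larger integrand and then carries out an integration.

The proof below omits both steps. Its ingredients are classical. The quotient
of a tail by its density is called the Mills ratio, and its monotonicity for
gamma laws of shape at least one is the increasing failure rate property of
reliability theory \citep{BP}. The integral representation and the derivative
of this ratio both appear in \citet[Sections~2--3]{Baricz}. For the
one-dimensional normal law, \citet[Proposition~7]{Kouba} reads tail bounds off
the signs of derivatives of the Mills ratio. We claim none of these ideas, and
we use none of the cited results as a premise. The contribution is their
application to the smoothing theorem.

\begin{itemize}
\item We prove the error bound, with its original constant, from the fact that
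\(1+u/t\) decreases in \(t\) for \(u>0\).
\item The same proof covers \(d\ge2\) and \(\gamma^2>d-2\), in place of
\(d\ge3\) and \(\gamma^2\ge d-1\). Here \(d\) is the dimension, and \(\gamma\)
is the oscillation radius divided by the standard deviation of each noise
coordinate.
\item A binary-valued example shows that the error bound is equivalent to the
monotonicity used to prove it.
\end{itemize}

\section{Model}

Let \(D\subset\mathbb{R}^d\) be bounded and open, and let
\(f:D\to\mathbb{R}\) be integrable. Put \(f=0\) off \(D\). We write
\(|\cdot|\) for the Euclidean norm and \(B(x,r)\) for the open ball.

\begin{defn}
Following \citet{SMG}, we say that \(f\) has
\((\varepsilon_1,\varepsilon_2)\)-\textit{bounded local oscillation at}
\(x\in D\) if \(|f(x)-f(y)|<\varepsilon_2\) for all
\(y\in D\cap B(x,\varepsilon_1)\).
\end{defn}

The Gaussian average of \(f\) with variance \(s>0\) is
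\[
g(x,s):=\mathbb{E}[f(x+\xi)],\qquad \xi\sim\mathcal{N}(0,sI).
\]
The variable \(|\xi|^2/s\) is chi-square with \(d\) degrees of freedom. For
\(t>0\), its density and tail are
\[
p(t)=\frac{t^{d/2-1}e^{-t/2}}{2^{d/2}\,\Gamma(d/2)},
\qquad
Q(t)=\int_t^\infty p(v)\,dv .
\]
Both functions are positive and smooth, and \(Q'=-p\).

\section{Main Result}

\begin{thm}\label{thm:main}
Let \(d\ge2\) and \(C,\varepsilon_1,\varepsilon_2,s>0\). Suppose that
\(B(x,\varepsilon_1)\subset D\), that \(f\) has
\((\varepsilon_1,\varepsilon_2)\)-bounded local oscillation at \(x\), and that
\(|f|\le C\) at \(x\) and almost everywhere in \(D\). If
\(\gamma:=\varepsilon_1/\sqrt{s}\) satisfies \(\gamma^2>d-2\), then
\begin{equation}\label{eq:main}
|f(x)-g(x,s)|\le\varepsilon_2+
\frac{2C\,\gamma^d e^{-\gamma^2/2}}
{2^{\frac d2-1}\Gamma\!\left(\frac d2\right)(\gamma^2-d+2)} .
\end{equation}
\end{thm}

\begin{pf}
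The quantity \(|f(x)-f(x+\xi)|\) is below \(\varepsilon_2\) when
\(|\xi|<\varepsilon_1\), and it is at most \(2C\) almost surely. Taking
expectations gives
\begin{equation}\label{eq:split}
|f(x)-g(x,s)|\le\varepsilon_2+2C\,Q(\gamma^2).
\end{equation}
Writing \(v=t+u\) in the definition of \(Q\), we have
\begin{equation}\label{eq:ratio}
\frac{Q(t)}{p(t)}
=\int_0^\infty\Bigl(1+\frac ut\Bigr)^{d/2-1}e^{-u/2}\,du .
\end{equation}
Since \(d\ge2\), the integrand is nonincreasing in \(t\), and hence so is
\(Q/p\). Therefore
\begin{equation}\label{eq:sign}
0\ge(\log Q-\log p)'(t)=-\frac{p(t)}{Q(t)}+\frac{t-d+2}{2t}.
\end{equation}
For \(t=\gamma^2>d-2\), this says \(Q(t)\le 2t\,p(t)/(t-d+2)\), which turns
\eqref{eq:split} into \eqref{eq:main}.
\hspace*{\fill}\qed
\end{pf}

\begin{rem}
Restricting to \(d\ge3\) and \(\gamma^2\ge d-1\) gives exactly the theorem of
\citet{SMG}. Step \eqref{eq:split} is theirs, and they also take the law of the
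Gaussian norm as known. Lines \eqref{eq:ratio} and \eqref{eq:sign} replace the
rest of their proof.
\end{rem}

\begin{rem}
The integral in \eqref{eq:ratio} is never evaluated, and no derivative is
taken under the integral sign. The equality in \eqref{eq:sign} uses only
\(Q'=-p\) and the formula for \(p\).
\end{rem}

\section{Examples}

The examples show what the theorem requires. They are not used in its proof.

\subsection{A binary decision on a ball}

Take \(x=0\) and \(D=B(0,L)\) with \(L>\varepsilon_1\). Let \(f=C\) on
\(B(0,\varepsilon_1)\) and \(f=-C\) on the rest of \(D\). The oscillation
condition holds for every \(\varepsilon_2>0\), and
\[
f(0)-g(0,s)=2C\,Q(\gamma^2)-C\,Q(L^2/s).
\]
Suppose that \eqref{eq:main} is valid in a given dimension \(d\ge1\). Letting
\(L\to\infty\) and \(\varepsilon_2\to0\) gives
\[
Q(t)\le\frac{2t\,p(t)}{t-d+2}\qquad\text{for } t>\max\{0,d-2\}.
\]
This is the inequality in \eqref{eq:sign}. For \(0<t\le d-2\) that inequality
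is automatic, because neither term on its right-hand side is positive. Hence
\(Q/p\) is nonincreasing. Together with the proof above, this shows that the
error bound holds in dimension \(d\) if and only if \(Q/p\) is nonincreasing on
\((0,\infty)\).

\subsection{Dimensions one and two}

For \(d=2\), the ratio \eqref{eq:ratio} is constant. Then \eqref{eq:sign} is
an equality, and the binary example shows that the last term of
\eqref{eq:main} cannot be replaced by a smaller function of \(C\) and
\(\gamma\). For \(d=1\), the exponent in \eqref{eq:ratio} is negative and the
ratio is strictly increasing. Thus \eqref{eq:main} fails in dimension one, and
the hypothesis \(d\ge2\) is necessary.

\section{Conclusion}

The local error bound for Gaussian smoothing follows at full strength from one
shift of variable and one logarithmic derivative. Compared with the original
proof, this removes the integration by parts, the auxiliary integral, and the
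absorption of that integral into the first. The tangent-line and weight
arguments are also only a few lines long, so the gain over them is modest and
lies in the ingredients rather than the length: there is no majorant to
choose, justify, or integrate. The one property established along the way,
monotonicity of \(Q/p\), is equivalent to the theorem.

\begin{thebibliography}{8}

\bibitem[{Baricz(2010)}]{Baricz}
Baricz, \'A. (2010).
Mills' ratio: Reciprocal convexity and functional inequalities.
arXiv:1010.3267.

\bibitem[{Barlow and Proschan(1975)}]{BP}
Barlow, R.E. and Proschan, F. (1975).
\textit{Statistical Theory of Reliability and Life Testing: Probability
Models}. Holt, Rinehart and Winston.

\bibitem[{Borwein and Chan(2009)}]{BC}
Borwein, J.M. and Chan, O-Y. (2009).
Uniform bounds for the complementary incomplete gamma function.
\textit{Math. Inequal. Appl.}, 12(1), 115--121.

\bibitem[{Eichelsbacher(2026)}]{Eich}
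Eichelsbacher, P. (2026).
Stein solution factors via Mills ratios: Affine birth rates and symmetric
potential distributions. arXiv:2609.25380.

\bibitem[{Kouba(2006)}]{Kouba}
Kouba, O. (2006).
Inequalities related to the error function. arXiv:math/0607694.

\bibitem[{Natalini and Palumbo(2000)}]{NP}
Natalini, P. and Palumbo, B. (2000).
Inequalities for the incomplete gamma function.
\textit{Math. Inequal. Appl.}, 3(1), 69--77.

\bibitem[{Pinelis(2020)}]{Pinelis}
Pinelis, I. (2020).
Exact lower and upper bounds on the incomplete gamma function.
\textit{Math. Inequal. Appl.}, 23(4), 1261--1278. arXiv:2005.06384.

\bibitem[{Salishev et~al.(2026)}]{SMG}
Salishev, S., Makarov, A., and Granichin, O. (2026).
Local stability and Gaussian smoothing of quantized neural networks.
arXiv preprint, July 2026.

\end{thebibliography}

\end{document}
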